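\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Kl}{K_{\rm loc}}
\newcommand{\PU}{P_{U_{ad}}}

\title[Global minimizers at subpolynomial cost]{Global minimizers at subpolynomial cost for a class of box-constrained semilinear elliptic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} We study the global solution of nonconvex tracking problems for a semilinear elliptic equation with box constraints on the control. The domain is the unit square or cube, the nonlinearity is smooth and monotone, and the other data are piecewise smooth. The control cost $\alpha>0$ satisfies an explicit inequality, which does not involve the target and holds for all small $\alpha$. For every $\eta>0$, we compute a control whose cost is within $\eps$ of the global minimum with $O(\eps^{-\eta})$ real arithmetic operations and data evaluations. No second order condition, uniqueness, strict complementarity or regularity of the active set is assumed. As a consequence, if element integrals have unit cost, a multilevel correction method with $N$ linear finite elements of size $h$ reaches the global minimum up to $O(h^4)$ with $O(N)$ work. The constants depend on $\eta$, $\alpha$ and the data.

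{\bf Keywords:} Semilinear optimal control, global optimization, control constraints, multilevel correction, semialgebraic approximation, unique continuation

\section{Introduction}

A basic question in PDE-constrained optimization is whether a control problem can be solved with the same order of work as a linear boundary value problem. Gong, Xie and Yan \cite{GXY} approached it by a multilevel correction method, in which the fine meshes carry only linear equations and the optimization takes place in a space of low dimension. For box-constrained problems they obtained the error bound $O(h^2)$, together with an almost optimal work estimate in the linear-quadratic case. For a semilinear state equation their analysis, like the standard error analysis \cite{ACT}, is local. It concerns a solution which satisfies a second order sufficient condition.

Semilinear problems can have several global minimizers, as well as local minimizers which are not global \cite{CH,Pighin}. Ahmad Ali, Deckelnick and Hinze \cite{ADH1,ADH2} showed that a stationary point is globally optimal if its adjoint state is small enough, and derived error estimates in that situation. Complete search methods are available in other infinite dimensional settings \cite{BGM,HC}. Even for convex problems, the kinks of the optimal control limit the order of standard discretizations. Exponential convergence is known for boundary controls with finitely many switching points \cite{WW}. We know of no published method that reaches the global minimum of a box-constrained semilinear problem at multigrid cost without assumptions on the unknown solution.

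The purpose of this paper is to give such a method. We work on the unit square or cube, with a smooth monotone nonlinearity, piecewise smooth data, and a control cost $\alpha>0$ subject to the inequality \eqref{cond}. This class contains both test problems of \cite{GXY}. It also contains problems with several global minimizers. In the real number model of computation we prove the following.
\begin{itemize}
\item For every $\eta>0$, the global minimum and a control attaining it can be computed up to an error $\eps$ in the cost with $O(\eps^{-\eta})$ operations (Theorem \ref{Thm:main}).
\item If element integrals have unit cost, one correction step per mesh level then gives a finite element control within $O(h^4)$ of the global minimum. The total work, including the global search, is $O(N)$ (Theorem \ref{Thm:FE}).
\end{itemize}
Thus the global search is asymptotically cheaper than a single Poisson solve on the finest mesh. The minimizers need not be isolated, and the set on which strict complementarity fails may have positive measure.

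We first reduce the optimality system to a fixed number $m$ of coarse parameters by the classical method of Lyapunov, Schmidt and Cesari \cite{Cesari}. A grid search over these parameters has a cost exponent proportional to $m$, and $m$ grows with the data. High order interpolation does not remove this difficulty, because the constraints make the reduced function nonsmooth. Our scheme has three further ingredients.

(1) We approximate by semialgebraic functions, which can follow kinks of any shape. Functions that can be approximated at cost $O(\eps^{-\eta})$ for every $\eta$ form a class that is closed under integration and under the solution of the elliptic equations we need.

(2) On a cube of parameters where the active set changes only on a set of measure $\eps^\delta$, a bounded number of Newton corrections reaches the accuracy $\eps$. The reduced function on such a cube therefore belongs to the same class.

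(3) All other cubes are subdivided or discarded. Few are subdivided, because unique continuation prevents two distant, almost stationary points from being almost degenerate on a common set of appreciable measure.

The idea of measuring a function by its semialgebraic approximations is due to Yomdin \cite{Yomdin}. Lemma \ref{La:charts} is an algorithmic variant of the approximate parametrization of Binyamini, Novikov and Zak \cite{BNZ}. The splitting into near and far fields comes from the fast multipole method \cite{GR}, and the Newton estimate uses the norm gap familiar from semismooth methods \cite{HIK}. Lemma \ref{La:UC} is a version of a known estimate of Garofalo and Lin \cite{GL}.

Section 2 states the problem and its reduction. Section 3 develops the approximation results, and Section 4 proves the estimate for the switching sets. The global method is analyzed in Section 5 and applied to finite elements in Section 6. The last section contains some remarks.

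\section{The control problem and its reduction to a coarse space}

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$. We write $\|\cdot\|_0$ and $\|\cdot\|_\infty$ for the norms of $L^2(\Omega)$ and $L^\infty(\Omega)$, and $S=(-\Delta)^{-1}$ for the solution operator with zero boundary values. It is bounded from $L^2(\Omega)$ to $H^2(\Omega)\subset L^\infty(\Omega)$. Consider
\begin{equation}\label{OCP}
J^*=\min_{u\in U_{ad}}J(u),\qquad J(u)=\frac12\|y(u)-y_d\|_0^2+\frac\alpha2\|u\|_0^2,
\end{equation}
where $U_{ad}=\{u\in L^2(\Omega):a\le u\le b\}$ and $y=y(u)$ solves
\begin{equation}\label{state}
-\Delta y+\phi(x,y)=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{equation}
Primes on $\phi$ denote derivatives in $y$, and the argument $x$ is usually omitted.

A function is \emph{semialgebraic} if its graph is a finite Boolean combination of polynomial inequalities. We call a function \emph{piecewise smooth} if it is built from finitely many functions in $C^\infty(\bar\Omega)$ and bounded semialgebraic functions by sums, products, maxima and minima. Such a function may have jumps.

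\begin{Assumption}\label{Ass}
The functions $f,y_d,a,b$ are piecewise smooth, $a\le b$, $\alpha>0$, $\phi\in C^\infty(\bar\Omega\times\R)$ and $\phi'\ge0$. With
\[
Y=\tfrac18\big(\|f-\phi(\cdot,0)\|_\infty+\max\{\|a\|_\infty,\|b\|_\infty\}\big),
\]
there is $\nu>0$ such that
\begin{equation}\label{cond}
1+\alpha\,c(x)\,\phi''(x,y)\ge\nu\qquad\text{for } c\in\{a,b\},\ x\in\Omega,\ |y|\le Y.
\end{equation}
\end{Assumption}

This assumption is in force throughout. Condition \eqref{cond} holds for all $\alpha$ if $\phi$ is affine in $y$. In general it holds for all $\alpha$ below a threshold that is independent of $y_d$. It is used only in the proof of Theorem \ref{Thm:overlap}.

We recall some standard facts \cite{ACT}. Let $p(u)\in H_0^1(\Omega)$ solve $-\Delta p+\phi'(y(u))p=y(u)-y_d$. The maps $y(\cdot)$ and $p(\cdot)$ are Lipschitz on $U_{ad}$ in the $L^2$-norm, and $J'(u)=\alpha u+p(u)$. Global minimizers exist and satisfy
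\begin{equation}\label{proj}
u=\PU(-p(u)/\alpha),\qquad \PU(v)=\max\{a,\min\{b,v\}\}.
\end{equation}
Comparison with $x_1(1-x_1)/2$ gives, for bounded $c\geq0$,
\begin{equation}\label{max}
-\Delta w+cw=g,\quad w\in H_0^1(\Omega)\qquad\Longrightarrow\qquad\|w\|_\infty\le\tfrac18\|g\|_\infty .
\end{equation}
In particular $|y(u)|\le Y$ and $|p(u)|\le Y+\|y_d\|_\infty$ for $u\in U_{ad}$.

\begin{Remark}
Assumption \ref{Ass} does not imply uniqueness. It holds for $\phi=y^3$, $f=a=0$, $b=1$ and $\alpha\le1$. We argue as in the Chebyshev set approach of \cite{CH}. Let $\mathcal Y=y(U_{ad})$, a compact subset of $L^2(\Omega)$, and let $\pi_n$ be the projection onto the first $n$ Dirichlet eigenfunctions. Suppose that the minimizer is unique for all targets $z$ in the range of $\pi_n$. On this range the function
\[
v(z)=\max_{u\in U_{ad}}\big\{(z,y(u))-\tfrac12\|y(u)\|_0^2-\tfrac\alpha2\|u\|_0^2\big\}
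\]
is then differentiable, with $\nabla v\in\pi_n\mathcal Y$. If $w$ lies in the convex hull of $\pi_n\mathcal Y$, then $v(z)-(z,w)$ is bounded below, so $\inf|\nabla v-w|=0$. Hence $\pi_n\mathcal Y$ is convex. If this held for all $n$, then $\mathcal Y$ would be convex. However, $0\in\mathcal Y$, and if $y>0$ is the state for the indicator $u$ of one half of $\Omega$, then $y/2$ requires the inadmissible control $u/2-3y^3/8$. So some trigonometric polynomial $y_d$ has several global minimizers.
\end{Remark}

An \emph{operation} is an arithmetic operation or a comparison of real numbers, or a point evaluation of one of finitely many fixed smooth functions. These are the smooth ingredients of the data, $\phi,\phi',\phi''$, the sine, and the cutoff $\theta$ below with its derivative. Algorithms may use finitely many constants, such as bounds for the data. The generic constant $C$ may depend on the data and on $\alpha$, but not on the accuracy or the mesh size.

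Fix a smooth nondecreasing function $\theta$ with $\theta(s)=s$ for $|s|\le Y+\|y_d\|_\infty+1$ and with $\theta'$ compactly supported. For $Z=(y,p)$ put
\begin{align*}
\cF_0(Z)&=\big(f-\phi(\theta(y)),\ \theta(y)-y_d-\phi'(\theta(y))\theta(p)\big),\\
\cF(Z)&=\cF_0(Z)+\big(\PU(-p/\alpha),\,0\big).
\end{align*}
The function $\cF$ is bounded, and it is Lipschitz in $Z$ with constant $L=\sup|\partial_Z\cF_0|+1/\alpha$. The state and adjoint state of a minimizer solve $Z=S\cF(Z)$.

Let $\lambda_j$ be the Dirichlet eigenvalues of $\Omega$; the eigenfunctions are products of sines. Set
\[
\Pi=\pi_{m_0}e^{\tau_0\Delta},\qquad K=S(I-\Pi)=\int_0^{\tau_0}e^{\sigma\Delta}\,d\sigma+(I-\pi_{m_0})e^{\tau_0\Delta}S .
\]
On both $L^\infty$ and $L^2$, the norm of $K$ is at most $\tau_0+2^d\sum_{j>m_0}\lambda_j^{-1}e^{-\tau_0\lambda_j}$. We fix $\tau_0$ and then $m_0$ so that
\begin{equation}\label{contr}
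L\|K\|\le\tfrac18\qquad\text{on } L^\infty(\Omega)\text{ and on }L^2(\Omega).
\end{equation}
The coarse space $X$ consists of the pairs of functions in the range of $\pi_{m_0}$. We identify it with $\R^m$, $m=2m_0$, and write $|\xi|$ for the maximum norm of the coefficients. For $\xi\in X$, the contraction principle defines $Z_\xi=(y_\xi,p_\xi)$ by
\begin{equation}\label{LS}
Z_\xi=S\xi+K\cF(Z_\xi).
\end{equation}
Then
\begin{equation}\label{res}
-\Delta Z_\xi=\cF(Z_\xi)+r(\xi),\qquad r(\xi)=\xi-\Pi\cF(Z_\xi)\in X .
\end{equation}
Put $u_\xi=\PU(-p_\xi/\alpha)$. Since $\cF$ is bounded, a fixed closed cube $B_0\subset X$ contains all values of $\Pi\cF$.

\begin{Lemma}\label{La:red}
There are constants $C_0,C_1\geq1$ such that the following holds for $\xi,\xi'\in B_0$.
\begin{enumerate}
\item[(i)] $C_1^{-1}|\xi-\xi'|\le\|Z_\xi-Z_{\xi'}\|_\infty\le C_1|\xi-\xi'|$ and $|r(\xi)-r(\xi')|\le C_1|\xi-\xi'|$.
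\item[(ii)] $\|y_\xi-y(u_\xi)\|_\infty+\|p_\xi-p(u_\xi)\|_\infty\le C|r(\xi)|$.
\item[(iii)] The function
\[
F(\xi)=\tfrac12\|y_\xi-y_d\|_0^2+\tfrac\alpha2\|u_\xi\|_0^2+C_0|r(\xi)|
\]
is Lipschitz and satisfies $F(\xi)\ge J(u_\xi)+|r(\xi)|$. There is $\xi^*\in B_0$ with $r(\xi^*)=0$ and $F(\xi^*)=J^*$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By \eqref{contr} and \eqref{LS}, $\|Z_\xi-Z_{\xi'}\|_\infty$ lies between $\frac89$ and $\frac87$ times $\|S(\xi-\xi')\|_\infty$. This gives (i), since $X$ has finite dimension.

The pair $(y(u_\xi),p(u_\xi))$ solves $-\Delta Z=\cF_0(Z)+(u_\xi,0)$. Subtract this system from \eqref{res}. As $\phi\circ\theta$ and $\theta$ are nondecreasing and $\phi'\geq0$, we can apply \eqref{max} to the first component and then to the second. This proves (ii), and the inequality in (iii) follows for large $C_0$. Finally, if $Z$ belongs to a global minimizer, then $\xi^*=\Pi\cF(Z)$ satisfies $Z_{\xi^*}=Z$.
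\end{proof}

\section{Semialgebraic approximation for elliptic equations}

Semialgebraic sets and graphs are stored as quantifier-free formulas. The \emph{size} of a formula is its length when all polynomials are written densely. We use the following result \cite[Chapters 11 and 14]{BPR}.

\medskip\noindent
(SA) \emph{For a fixed number of variables, the quantifiers in a first order formula over $\R$ can be eliminated with polynomially many operations. A cylindrical algebraic decomposition on whose cells given polynomials have constant signs, with formulas for the cells, can also be computed with polynomially many operations. The exponents depend only on the number of variables.}
\medskip

Thus sums, products, maxima and compositions of a bounded number of semialgebraic functions have polynomial cost. Long sums and integrals need an approximation argument.

\begin{Lemma}\label{La:charts}
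Let $g_1,\dots,g_M:[0,1]^n\to[-1,1]$ be semialgebraic of total size $D$, and let $0<\tau<1/4$. With $O((D\log(1/\tau))^{C(n)})$ operations one can compute
\begin{enumerate}
\item[(a)] disjoint semialgebraic sets $A_i$ covering $[0,1]^n$ up to measure $\tau$, semialgebraic maps $\sigma_i:A_i\to[0,1]^n$ and polynomials $P_{ij}$ with $|g_j-P_{ij}\circ\sigma_i|\le\tau$ on $A_i$;
\item[(b)] a semialgebraic function within $\tau$ of $\sum_jg_j$ in $L^1$;
\item[(c)] for $n\ge1$, a semialgebraic function within $\tau$ of $z'\mapsto\int_0^1g_1(z',t)\,dt$ in $L^1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $k=\lceil\log_2(4/\tau)\rceil$. Consider first a smooth function $g$ on an interval, with $|g|\le1$ and $g^{(k)}$ monotone. Let $t$ have distance more than $\lambda$ from the endpoints. The $k$-th differences of step $\lambda/k$ give a point on each side of $t$ where $|g^{(k)}|\le(2k/\lambda)^k$. By monotonicity the same bound holds at $t$. Hence, on a subinterval whose length is at most $1/12$ of its distance to the endpoints, interpolation at $k$ equidistant nodes has error at most
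\begin{equation}\label{interp}
(2k/12)^k/k!\le2^{-k}.
\end{equation}

Now let $n\geq1$ and $z=(z',t)$. Let $\mathcal P$ consist of the nonzero polynomials $P(z,w)$ in the formulas for the graphs $w=g_j(z)$, and of all their derivatives in $w$. For $P\in\mathcal P$ define $Q_1=-P_t$ and
\[
Q_{l+1}=P_w(P_w\partial_tQ_l-P_t\partial_wQ_l)-(2l-1)Q_l(P_wP_{wt}-P_tP_{ww}).
\]
The degree of $Q_l$ is $O(lD)$. Compute a cylindrical decomposition of $\R^{n+1}$ for $\mathcal P$, all the polynomials $Q_{k+1}$, and the faces of the cube.

The induced open cells in $[0,1]^n$ cover it up to a null set and have the form $\{z'\in A,\ t_-(z')<t<t_+(z')\}$. Over such a cell the graph of $g_j$ is a single cell. Some nonzero $P\in\mathcal P$ vanishes on it, because a graph has no interior. After replacing $P$ by one of its derivatives, we have $P=0$ and $P_w\ne0$ there. Thus $g_j$ is analytic, and implicit differentiation gives $\partial_t^lg_j=Q_l/P_w^{2l-1}$. In particular $\partial_t^kg_j$ is monotone in $t$.

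Use the coordinate $(t-t_-)/(t_+-t_-)\in(0,1)$ and remove an interval of length $\tau/8$ at each end. Divide the rest into $O(k)$ geometrically graded intervals to which \eqref{interp} applies. We obtain polynomially many strips, which cover the cube up to measure $\tau/4$. On each strip,
\begin{equation}\label{strip}
\Big|g_j(z',t)-\sum_{l=1}^kg_j(z',t_l(z'))L_l(s)\Big|\le\frac\tau4 .
\end{equation}
Here $s=s(z)\in[0,1]$ is the relative coordinate in the strip, the $t_l$ are the nodes, and the Lagrange polynomials satisfy $\sum_l|L_l|\le2^k$. By (SA), all these functions have polynomial size.

We prove (a) by induction on $n$. For $n=0$ the $g_j$ are numbers, and bisection suffices. For $n\ge1$, apply the induction hypothesis, once for each strip, to the $Mk$ functions $g_j(z',t_l(z'))$, extended by zero outside $A$. Use the tolerance $\tau2^{-k-1}$ divided by the number of strips. If $(A',\sigma')$ is one of the resulting pieces, intersect the strip with $A'\times\R$ and use the map $(\sigma'(z'),s(z))$. Then \eqref{strip} gives the required polynomials. The recursion has depth $n$, so its cost is polynomial.

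For (b), apply (a) with tolerance $\tau/(2M)$. Take $(\sum_jP_{ij})\circ\sigma_i$ on $A_i$ and zero elsewhere. For (c), integrate \eqref{strip} in $t$ and sum over the strips. Up to an $L^1$-error $\tau/2$, this expresses the integral as a sum of polynomially many semialgebraic functions of $z'$, each bounded by $2^k$. Rescale them and apply (b).
\end{proof}

From now on $\eps$ is sufficiently small and $\ell=\log(1/\eps)$. We consider functions on a fixed box which may depend on $\eps$ and on a list of at most $\ell^{O(1)}$ real inputs. All bounds are understood to be uniform over the admitted inputs.

\begin{Definition}
A function $g$ with $|g|\le\eps^{-O(1)}$ is \emph{compressible} if, for all $q,\eta>0$, some algorithm computes with $O(\eps^{-\eta})$ operations a semialgebraic function $\tilde g$ such that $\|g-\tilde g\|_{L^1}=O(\eps^q)$.
\end{Definition}

The size of $\tilde g$ is then $O(\eps^{-\eta})$, and by truncation we may assume that $\tilde g$ obeys the same bounds as $g$. Vectors and matrices are treated componentwise. A compressible function of no variables is a number that can be computed to any accuracy $\eps^q$ at cost $O(\eps^{-\eta})$. If $|g|\le\eps^{-O(1)}$ and, for each $q$, the function $g$ is within $O(\eps^q)$ of a compressible function, then $g$ is compressible.

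\begin{Lemma}\label{La:closure}
The data $f,y_d,a,b$ are compressible. Compressibility is preserved by
\begin{enumerate}
\item[(i)] sums, products, maxima and minima of two functions, and the addition of dummy variables;
\item[(ii)] substitution of $O(1)$-bounded functions into a fixed smooth function whose values are available;
\item[(iii)] integration in some of the variables;
\item[(iv)] application of $S$, $\Pi$ or $K$ in the variable $x\in\Omega$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Parts (i) and (iii) follow from (SA) and Lemma \ref{La:charts}. Indeed, these steps raise the cost to a fixed power, up to logarithms, and multiply the error by at most $\eps^{-O(1)}$. It suffices to start from a smaller $\eta$ and a larger $q$.

A smooth function on a box in $\R^j$ is uniformly within $O(\eps^q)$ of its piecewise tensor interpolant of degree $n$ on a grid of width $\eps^{q/n}$. This costs $O(\eps^{-jq/n})$, and $n$ is arbitrary. Together with (SA) and the Lipschitz continuity of the smooth function, this proves (ii) and the claim about the data.

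The case of $\Pi$ follows from (i)--(iii). For $S=\int_0^\infty e^{\sigma\Delta}d\sigma$ we use the heat kernel
\[
\prod_{i=1}^d\sum_{j\in\mathbb Z}\frac{e^{-(x_i-x_i'+2j)^2/4\sigma}-e^{-(x_i+x_i'+2j)^2/4\sigma}}{\sqrt{4\pi\sigma}} .
\]
Restricting to $\eps^q\le\sigma\le q\ell$ and $|j|\le Cq\ell$ changes $Sg$ by $O(\eps^q)\|g\|_\infty$. To any accuracy $\eps^{q'}$, the function $e^{-z}$ can be replaced by a Taylor polynomial of degree $O(\ell)$ on $[0,q'\ell]$ and by zero beyond. Hence each term is compressible, after the $\sigma$-interval is rescaled. By Lemma \ref{La:charts}(b) and (i), so is the truncated kernel. Now (i) and (iii) give (iv).
\end{proof}

Lemma \ref{La:closure} can be used only a bounded number of times, whereas the fixed point iteration for \eqref{LS} needs about $\ell$ steps. We overcome this by a two-level splitting. The long iteration runs on polynomial coefficients, and only a bounded number of local steps act on functions.

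\begin{Theorem}\label{Thm:solve}
Let $A$ be a compressible $2\times2$ matrix function on $\Omega$ with operator norm $|A|\le L$.
\begin{enumerate}
\item[(i)] Let $\cG=\cF$ or $\cG(Z)=AZ$. If $g$ is compressible on $\Omega$ and $g=O(1)$, then the solution of $Z=g+K\cG(Z)$ is compressible.
\item[(ii)] If $R(x,s)$ is compressible on $\Omega\times[0,1]^m$ and $R=O(1)$, then $(I-KA)^{-1}R$ is compressible on $\Omega\times[0,1]^m$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Fix $q$ and $\eta$. Operator norms refer to $L^\infty$. Divide $\Omega$ into cubes $T$ of side $H\approx\eps^\kappa$, where $\kappa>0$ is chosen below. Let $T^*$ be the union of $T$ and its neighbors, and define
\[
(\Kl v)|_T=S(1_{T^*}v)|_T .
\]
Since $S$ maps $L^2$ to $L^\infty$, we have $\|\Kl\|\le CH^{d/2}\le CH$. We can therefore fix an integer $k$, independent of $\eps$, with $(L\|\Kl\|)^k=O(\eps^q)$.

On $T$ we have $(K-\Kl)v=S(1_{\Omega\setminus T^*}v)-S\Pi v$. After odd reflection across $\partial\Omega$, the first term is harmonic in the concentric cube $3T$. The second is a trigonometric polynomial of fixed degree. Both extend holomorphically to a complex $cH$-neighborhood of $T$, with bound $C\|v\|_\infty$. Their Legendre expansions on $T$ thus converge uniformly at a fixed geometric rate.

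Let $V_H$ be the space of discontinuous piecewise polynomials of a sufficiently large degree $O(\ell)$, and let $K_H$ be $K-\Kl$ followed by the $L^2$-projection onto $V_H$. Then
\begin{equation}\label{split}
\|K-\Kl-K_H\|=O(\eps^q),\qquad\dim V_H=O(H^{-d}\ell^d).
\end{equation}
Let $e_i$ be the tensor Legendre basis of $V_H$, with each $e_i$ supported on one cube and $\|e_i\|_\infty=1$. We have
\begin{equation}\label{coef}
K_Hv=\sum_{i,T}c_{i,T}(v)\,e_i,\qquad c_{i,T}(v)=\frac{\big((K-\Kl)(1_Tv),e_i\big)}{\|e_i\|_0^2}.
\end{equation}
On the support of $e_i$, the function $\Kl(1_Tv)$ equals $S(1_Tv)$ or zero. By Lemma \ref{La:closure}, $c_{i,T}(v)$ is therefore compressible whenever $1_Tv$ is, uniformly in $i$ and $T$.

(i) For $w\in V_H$ define
\[
Z^0=0,\qquad Z^{j+1}=g+w+\Kl\cG(Z^j),\qquad\Psi(w)=Z^k .
\]
For small $\eps$, the map $\Psi$ has Lipschitz constant at most $2$ and $L\|K_H\|\le1/4$. Hence $\Phi(w)=K_H\cG(\Psi(w))$ is a contraction with factor $1/2$. For $w^*=K_H\cG(Z)$, estimate \eqref{split} gives $\Psi(w^*)=Z+O(\eps^q)$ and so $\Phi(w^*)=w^*+O(\eps^q)$. Start at zero and apply $\Phi$ a total of $O(\ell)$ times, each time with error $O(\eps^q)$. The iterates stay bounded, and the last one satisfies $\|\Psi(w)-Z\|_\infty=O(\eps^q)$.

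It remains to bound the cost. We have
\[
1_TZ^{j+1}=1_T(g+w)+1_TS\sum_{T'\subset T^*}1_{T'}\cG(1_{T'}Z^j).
\]
So $1_T\Psi(w)$ depends only on the $O(\ell^d)$ coefficients of $w$ within $k$ layers around $T$. It arises from a bounded number of the steps in Lemma \ref{La:closure}. Consequently $1_T\Psi(w)$ and $1_T\cG(\Psi(w))$ are compressible, with $T$ and these coefficients as inputs. Each number $c_{i,T}(\cG(\Psi(w)))$ can thus be computed to any fixed power of $\eps$ at cost $O(\eps^{-\eta/2})$. The output is obtained by joining the approximations of $\Psi(w)$ on the cubes $T$. The total cost is $O(H^{-2d}\ell^{d+1}\eps^{-\eta/2})$, which is $O(\eps^{-\eta})$ for $\kappa=\eta/(8d)$.

(ii) Put $R'=\sum_{j<k}(\Kl A)^jR$. By \eqref{split},
\[
(I-KA)R'=R-K_HAR'+O(\eps^q).
\]
Since $\|(I-KA)^{-1}\|\le8/7$, it follows that
\begin{equation}\label{longsum}
(I-KA)^{-1}R=\sum_T1_TR'+\sum_{i,T}c_{i,T}(AR')\,(I-KA)^{-1}e_i+O(\eps^q).
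\end{equation}
The functions $1_TR'$ are compressible by the same locality argument. So are the coefficients $c_{i,T}(AR')$, which are functions of $s$. The functions $(I-KA)^{-1}e_i$ are compressible by (i). All of this is uniform in $i$ and $T$.

Approximate each term of \eqref{longsum} to a sufficiently high power of $\eps$ at cost $O(\eps^{-\kappa})$, and add the terms by Lemma \ref{La:charts}(b). The cost is $O((H^{-2d}\ell^{d+1}\eps^{-\kappa})^{C(d+m)})$. The exponent $C(d+m)$ does not depend on $\kappa$ or $k$. The cost is therefore $O(\eps^{-\eta})$ if $\kappa$ is small enough.
\end{proof}

By part (i), $Z_\xi$ is compressible as a function of $x$, with $\xi\in B_0$ as input. In particular the numbers $F(\xi)$ and $|r(\xi)|$ are compressible. For global minimization we also need compressibility as a function of $\xi$, and this requires information on the active sets.

\section{An estimate for the switching sets}

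We begin with a quantitative unique continuation estimate of the type in \cite{GL}. We need it for vector-valued functions and include a proof. It uses the Gaussian frequency of Poon \cite{Poon} and the logarithmic convexity argument of \cite{AN}.

\begin{Lemma}\label{La:UC}
Let $W\in H^2_{\rm loc}(\R^d;\R^3)$ be bounded, $2$-periodic in each variable and not identically zero. Suppose that $|\Delta W|\le L'|W|$. Then
\[
\big|\{x\in\Omega:|W(x)|\le s\|W\|_{L^\infty(\R^d)}\}\big|\le Cs^{\gamma_0}\qquad(s>0),
\]
where $C$ and $\gamma_0>0$ depend only on $L'$ and $d$.
\end{Lemma}

\begin{proof}
Fix $x_0$ and put $U(\sigma,z)=W(x_0+e^{-\sigma/2}z)$ for $\sigma\ge0$. The operator $\mathcal A=-\Delta+\frac12z\cdot\nabla$ is symmetric and nonnegative in $L^2(e^{-|z|^2/4}dz)$, whose norm we denote by $\|\cdot\|$. We have
\[
U'+\mathcal AU=g:=-\Delta_zU,\qquad\|g\|\le L'e^{-\sigma}\|U\|.
\]
The quotient $\Lambda=(\mathcal AU,U)/\|U\|^2=\|\nabla U\|^2/\|U\|^2$ satisfies
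\[
\Lambda'=\frac{2\big(\mathcal AU-\Lambda U,\ g-(\mathcal AU-\Lambda U)\big)}{\|U\|^2}\le\frac{\|g\|^2}{2\|U\|^2}\le Ce^{-2\sigma}.
\]
The periodized Gaussian is bounded above and below by positive constants, and $\int|\nabla W|^2\le L'\int|W|^2$ over a period cell. So $\Lambda(0)\le C$. It follows that $\Lambda\le C$ and $(\log\|U\|)'\ge-C$ for all $\sigma$. In terms of $I(\rho)=\int|W|^2e^{-|x-x_0|^2/4\rho^2}dx$, this gives $I(2\rho)\le CI(\rho)$ for $\rho\le1/2$.

Let $D_\rho$ be the ball of radius $\rho$ around $x_0$. The part of $I(\rho)$ outside $D_{R\rho}$ is at most $e^{-3R^2/16}I(2\rho)$, which is at most $I(\rho)/2$ for a fixed large $R\ge8$. Therefore
\[
\int_{D_{4R\rho}}|W|^2\le e^{4R^2}I(\rho)\le2e^{4R^2}\int_{D_{R\rho}}|W|^2 .
\]
Since $\Delta|W|^2\ge-2L'|W|^2$, the local maximum principle \cite{GT} bounds the supremum of $|W|^2$ on a ball by a multiple of its mean on the doubled ball. We obtain, with $C_*>1$ independent of $x_0$,
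\begin{equation}\label{doubling}
\sup_{D_{2\rho}}|W|\le C_*\sup_{D_\rho}|W|\qquad(0<\rho\le4).
\end{equation}

Normalize $\sup|W|=1$, and let $Q\subset\Omega$ be a dyadic cube of side $2^{-j}$. By \eqref{doubling} and the interior gradient estimate,
\[
\sup_Q|W|\ge cC_*^{-j},\qquad\sup_Q|\nabla W|\le C2^j\sup_Q|W|.
\]
Hence, for a fixed $j_0$, the cube $Q$ contains a dyadic cube of side $2^{-j-j_0}$ on which $|W|\ge\frac c2C_*^{-j}$. Apply this for $j=0,j_0,\dots,(n-1)j_0$. The set $\{|W|<\frac c2C_*^{-nj_0}\}$ then has measure at most $(1-2^{-dj_0})^n$ in $\Omega$, which proves the lemma.
\end{proof}

For $c\in\{a,b\}$ and $t>0$, define the \emph{switching set}
\[
E^c(\xi,t)=\{x\in\Omega:|p_\xi(x)+\alpha c(x)|\le3C_1t\}.
\]
One such set may have large measure, however small $t$ is. The next theorem shows that the switching sets of distant, almost stationary points are almost disjoint.

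\begin{Theorem}\label{Thm:overlap}
Under Assumption \ref{Ass}, there are $\gamma\in(0,1]$ and $C,t_0>0$ with the following property. If $t\le t_0$ and $\xi_1\ne\xi_2$ in $B_0$ satisfy $|r(\xi_i)|\le3C_1t$, then
\begin{equation}\label{overlap}
|E^c(\xi_1,t)\cap E^c(\xi_2,t)|\le C\Big(\frac t{|\xi_1-\xi_2|}\Big)^\gamma,\qquad c\in\{a,b\}.
\end{equation}
\end{Theorem}

\begin{proof}
Write $Z_i=(y_i,p_i)=Z_{\xi_i}$, and let $E$ be the intersection in \eqref{overlap}. By Lemma \ref{La:red}(ii), $|y_i|\le Y+Ct$, and for small $t_0$ the cutoff $\theta$ is inactive. Put
\[
\varrho=\|Z_1-Z_2\|_\infty,\qquad(w,v)=\frac{Z_1-Z_2}\varrho,\qquad(g_1,g_2)=\frac{r(\xi_1)-r(\xi_2)}\varrho .
\]
Let $s=C_2t/\varrho$, with $C_2$ so large that $\|(g_1,g_2)\|_{W^{1,\infty}}\le s$ and $|v|\le s$ on $E$. By Lemma \ref{La:red}(i), it suffices to prove $|E|\le Cs^\gamma$. We may assume $s\le1$.

Extend $w$ and $v$ oddly to $2$-periodic functions. By \eqref{res}, $|\Delta(w,v)|\le L|(w,v)|+s$. With the constant $s$ as a third component, $W=(w,v,s)$ satisfies
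\begin{equation}\label{homog}
|\Delta W|\le(L+1)|W|,\qquad\sup|W|\ge1.
\end{equation}
We show that all of $W$ is small on most of $E$. In $\Omega$, the second equation reads
\begin{equation}\label{veq}
-\Delta v=Vw-\phi'(y_2)v+g_2,\qquad V=1-p_1\int_0^1\phi''\big(y_2+\sigma(y_1-y_2)\big)\,d\sigma .
\end{equation}
On $E$ we have $p_1=-\alpha c+O(t)$. Thus \eqref{cond} gives $V\ge\nu-Ct\ge\nu/2$ there.

The odd extensions of $y_i,p_i,w,v$ are bounded and have bounded Laplacians, so they are uniformly Lipschitz. The right hand side of \eqref{veq} is therefore uniformly Lipschitz, and it vanishes on $\partial\Omega$. Hence $v\in H^3_{\rm loc}(\R^d)$ and $|\Delta v|+|\nabla\Delta v|\le C$.

For a periodic $\zeta\in H^2_{\rm loc}$, testing $\Delta\zeta$ with the truncation of $\zeta$ at $\pm\lambda$ gives, over a period cell,
\[
\int_{\{|\zeta|\le\lambda\}}|\nabla\zeta|^2\le\lambda\int|\Delta\zeta| .
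\]
Use this first with $\zeta=v$, $\lambda=s$, and then with $\zeta=\partial_jv$, $\lambda=s^{1/4}$. Chebyshev's inequality yields
\begin{align*}
|\{|v|\le s,\ |\nabla v|>s^{1/4}\}|&\le Cs^{1/2},\\
|\{|\nabla v|\le s^{1/4},\ |\Delta v|>s^{1/16}\}|&\le Cs^{1/8}.
\end{align*}
So $|\Delta v|\le s^{1/16}$ on $E$, apart from a set of measure $Cs^{1/8}$. At these points \eqref{veq} and $V\ge\nu/2$ give $|W|\le Cs^{1/16}$. By \eqref{homog} and Lemma \ref{La:UC}, $|E|\le Cs^{1/8}+Cs^{\gamma_0/16}$.
\end{proof}

\section{Correction method for global minimizers}

Fix $\delta\in(0,1)$ and put $\mu=\eps^\delta$. Let $B\subset B_0$ be a closed cube with center $\xi_B$ and half-width $t\in[\eps/2,\mu]$, and write $Z_B=(y_B,p_B)=Z_{\xi_B}$. Define
\begin{align*}
\omega_B&=\max\Big\{0,\min\Big\{1,\ 3-\frac{\min\{|p_B+\alpha a|,|p_B+\alpha b|\}}{C_1t}\Big\}\Big\},\\
\chi_B&=\frac{\PU(-(p_B+C_1t)/\alpha)-\PU(-p_B/\alpha)}{C_1t},\\
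A_B&=\partial_Z\cF_0(Z_B)+\begin{pmatrix}0&\chi_B\\0&0\end{pmatrix}.
\end{align*}
These functions of $x$ are compressible, with inputs $\xi_B$ and $t$, by Theorem \ref{Thm:solve}(i) and Lemma \ref{La:closure}. Moreover $|A_B|\le L$, and $\omega_B$ vanishes outside $E^a(\xi_B,t)\cup E^b(\xi_B,t)$.

The following step improves an approximation of $Z_\xi$ for all $\xi\in B$ at once.

\begin{Algorithm}\label{Alg:step}
One correction step. Given $Z=Z(x,\xi)$ on $\Omega\times B$:
\begin{enumerate}
\item Form the residual $R=S\xi+K\cF(Z)-Z$.
\item Set ${\rm Correction}(B,Z)=Z+(I-KA_B)^{-1}R$.
\end{enumerate}
\end{Algorithm}

\begin{Theorem}\label{Thm:cube}
Suppose that $\int_\Omega\omega_B\le3\mu$. Let $Z^0=Z_B$ and $Z^{j+1}={\rm Correction}(B,Z^j)$. Then, for small $\eps$,
\begin{equation}\label{newton}
\|Z^j(\cdot,\xi)-Z_\xi\|_\infty\le(C\mu^{1/2})^jC_1t\qquad(\xi\in B).
\end{equation}
For every $\eta>0$, a point $\xi\in B$ with $F(\xi)\le\min_BF+C\eps$ can be computed with $O(\eps^{-\eta})$ operations, uniformly in $B$.
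\end{Theorem}

\begin{proof}
Let $e^j=Z^j-Z_\xi$. Lemma \ref{La:red}(i) gives $\|e^0\|_\infty\le C_1t$, and \eqref{LS} gives
\begin{equation}\label{erroreq}
e^{j+1}=(I-KA_B)^{-1}K\big[\cF(Z^j)-\cF(Z_\xi)-A_Be^j\big].
\end{equation}
Suppose that $\|e^j\|_\infty\le C_1t$. Then $Z^j$ and $Z_\xi$ are within $2C_1t$ of $Z_B$. Where $\omega_B<1$, the map $p\mapsto\PU(-p/\alpha)$ is affine on $[p_B-2C_1t,p_B+2C_1t]$, with slope $\chi_B$. So the bracket in \eqref{erroreq} is bounded pointwise by $C(t+1_{\{\omega_B=1\}})|e^j|$. Its $L^2$-norm is at most $C\mu^{1/2}\|e^j\|_\infty$. Since $K$ maps $L^2$ to $L^\infty$, estimate \eqref{newton} follows by induction.

Identify $B$ with $[0,1]^m$ by scaling. For each fixed $j$, the function $Z^j$ is compressible on $\Omega\times[0,1]^m$ by Lemma \ref{La:closure} and Theorem \ref{Thm:solve}(ii). For $j\ge2q/\delta$, its error is $O(\eps^q)$. Hence $(x,\xi)\mapsto Z_\xi(x)$ is compressible. By Lemma \ref{La:closure}, $F$ is compressible as a function on $[0,1]^m$.

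In particular, for a bounded number $\lambda$ and a subcube $Q\subset[0,1]^m$, the integral
\[
I(\lambda,Q)=\int_Q\max\{\lambda-F,0\}
\]
can be computed with error $\eps^{2m+3}$ at cost $O(\eps^{-\eta/2})$. Call $\lambda$ accepted if the computed value of $I(\lambda,[0,1]^m)$ is at least $\eps^{m+2}$. The value $0$ is not accepted. Every $\lambda\ge\min F+\eps$ is accepted, because $F$ is Lipschitz and so $I(\lambda,[0,1]^m)\ge c\eps^{m+1}$. With $O(\ell)$ bisections we find an accepted $\lambda$ within $\eps$ of a value that is not accepted. Then $\lambda\le\min F+2\eps$.

Starting from $[0,1]^m$, pass repeatedly to the dyadic child with the largest computed value of $I(\lambda,\cdot)$, until the side is at most $\eps$. The exact values along this chain satisfy $I_{i+1}\ge2^{-m}I_i-2\eps^{2m+3}$. The last one is thus at least $c\eps^{2m+2}-C\eps^{2m+3}>0$. So the last cube contains a point where $F<\lambda$, and its center has the required property.
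\end{proof}

\begin{Algorithm}\label{Alg:global}
Global search.
\begin{enumerate}
\item Divide $B_0$ into equal cubes of half-width in $[\mu/2,\mu]$.
\item For each untreated cube $B$, of half-width $t$, compute $|r(\xi_B)|$ with error at most $C_1t$ and $\int_\Omega\omega_B$ with error at most $\mu$. Carry out the first case that applies.
\begin{enumerate}
\item[(a)] If the computed residual exceeds $2C_1t$, discard $B$.
\item[(b)] If $t\le\eps$, record $\xi_B$ as a candidate.
\item[(c)] If the computed integral is at most $2\mu$, record the point given by Theorem \ref{Thm:cube} as a candidate.
\item[(d)] Otherwise replace $B$ by its $2^m$ children.
\end{enumerate}
\item Compute $F$ with error at most $\eps$ at all candidates. Return the candidate $\hat\xi$ with the smallest computed value.
\end{enumerate}
\end{Algorithm}

\begin{Theorem}\label{Thm:main}
Let $\Omega=(0,1)^d$, $d\in\{2,3\}$, let Assumption \ref{Ass} hold, and let $\eta>0$. For a suitable $\delta$ and all small $\eps$, Algorithm \ref{Alg:global} uses $O(\eps^{-\eta})$ operations and returns $\hat\xi$ with
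\begin{equation}\label{mainest}
J(u_{\hat\xi})\le J^*+C\eps,\qquad|r(\hat\xi)|\le C\eps .
\end{equation}
With $O(\eps^{-\eta})$ operations one can also compute a number $\tilde J$ and a semialgebraic function $\tilde p$ such that
\begin{equation}\label{mainout}
|\tilde J-J^*|\le\eps,\qquad J\big(\PU(-\tilde p/\alpha)\big)\le J^*+\eps .
\end{equation}
\end{Theorem}

\begin{proof}
A discarded cube has $|r(\xi_B)|>C_1t$, so it contains no zero of $r$ by Lemma \ref{La:red}(i). The point $\xi^*$ of Lemma \ref{La:red}(iii) therefore lies in a cube treated under (b) or (c). The candidate of this cube satisfies $F\le J^*+C\eps$, by the Lipschitz continuity of $F$ or by Theorem \ref{Thm:cube}. Hence
\[
J^*\le J(u_{\hat\xi})\le J(u_{\hat\xi})+|r(\hat\xi)|\le F(\hat\xi)\le J^*+C\eps,
\]
which is \eqref{mainest}.

We now count the cubes of a given half-width $t$ that are subdivided. Each of them satisfies $|r(\xi_B)|\le3C_1t$ and $\int_\Omega\omega_B>\mu$. Thus $|E^c(\xi_B,t)|\ge\mu/2$ for some $c\in\{a,b\}$. Fix $c$. By Theorem \ref{Thm:overlap}, there is $\Theta=C\mu^{-2/\gamma}$ such that two of these sets meet in measure at most $\mu^2/8$ whenever the centers have distance at least $\Theta t$.

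Choose a maximal $\Theta t$-separated family of these centers, and let $E_1,\dots,E_n$ be their switching sets. Since $|\Omega|=1$, the Cauchy--Schwarz inequality gives
\[
\frac{n^2\mu^2}4\le\int_\Omega\Big(\sum_i1_{E_i}\Big)^2\le n+\frac{n^2\mu^2}8 .
\]
So $n\le8\mu^{-2}$. Every other center is within $\Theta t$ of a chosen one. It follows that at most $C\mu^{-2}\Theta^m$ cubes of half-width $t$ are subdivided. This bound does not depend on $t$.

There are $O(\ell)$ generations and $O(\mu^{-m})$ initial cubes. The algorithm thus treats
\[
O\big(\ell\,\mu^{-2-2m/\gamma}\big)
\]
cubes in total. Choose $\delta$ so that $\delta(2+2m/\gamma)\le\eta/3$. With this $\delta$ fixed, Theorems \ref{Thm:solve} and \ref{Thm:cube} allow us to treat each cube and each candidate at cost $O(\eps^{-\eta/3})$. The total cost is $O(\eps^{-\eta})$.

Finally, let $\tilde J$ be the computed value of $F(\hat\xi)$. By Theorem \ref{Thm:solve}(i), compute a bounded semialgebraic $\tilde p$ within $O(\eps^2)$ of $p_{\hat\xi}$ in $L^1$, and hence within $O(\eps)$ in $L^2$. As $J$ is Lipschitz on $U_{ad}$, we obtain \eqref{mainout} with $C\eps$ in place of $\eps$. Running the method with $\eps/C$ completes the proof.
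\end{proof}

\begin{Remark}
For $\phi=0$, condition \eqref{cond} always holds. Since $J$ is then strongly convex, Theorem \ref{Thm:main} gives the optimal control of the linear-quadratic problem on the cube to $L^2$-accuracy $\eps$ at cost $O(\eps^{-\eta})$. This holds for all piecewise smooth data and each fixed $\alpha>0$, whatever the shape of the active set.
\end{Remark}

\section{Application to the multilevel finite element method}

Let $V_{h_1}\subset\dots\subset V_{h_n}\subset H_0^1(\Omega)$ be linear finite element spaces on uniformly refined, quasi-uniform meshes. Let $h_k=2^{1-k}h_1$ with $h_1$ fixed, and $N_k=\dim V_{h_k}$. The control is treated by variational discretization \cite{Hinze}, as in \cite{GXY}. In this section only, an integral over one element counts as $O(1)$ operations.

Given the load vector of $g\in L^2(\Omega)$, the full multigrid method \cite{Hackbusch} computes with $O(N_k)$ operations a function $MG(V_{h_k},g)\in V_{h_k}$ such that
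\begin{equation}\label{MG}
\|MG(V_{h_k},g)-Sg\|_0\le Ch_k^2\|g\|_0 .
\end{equation}

\begin{Algorithm}\label{Alg:FE}
Multilevel correction with a global coarse search.
\begin{enumerate}
\item Compute $\hat\xi$ by Algorithm \ref{Alg:global}, with $\eta=1/4$ and $\eps=ch_n^4$ for a small fixed $c>0$. Set $Z_{h_0}=0$.
\item For $k=1,\dots,n$, solve two Poisson problems:
\[
Z_{h_k}=(y_{h_k},p_{h_k})=MG\big(V_{h_k},\ \hat\xi+(I-\Pi)\cF(Z_{h_{k-1}})\big).
\]
\item Set $u_{h_n}=\PU(-p_{h_n}/\alpha)$.
\end{enumerate}
\end{Algorithm}

\begin{Theorem}\label{Thm:FE}
Let $\Omega=(0,1)^d$, $d\in\{2,3\}$, let Assumption \ref{Ass} hold, and let element integrals have unit cost. Then Algorithm \ref{Alg:FE} uses $O(N_n)$ operations, and
\begin{gather}
0\le J(u_{h_n})-J^*\le Ch_n^4,\label{FEvalue}\\
\|y_{h_n}-y(u_{h_n})\|_0+\|p_{h_n}-p(u_{h_n})\|_0\le Ch_n^2.\label{FEstate}
\end{gather}
The $L^2$-distance from $u_{h_n}$ to the set $\mathcal M$ of global minimizers tends to zero. If in addition $J(u)-J^*\ge c_0\,{\rm dist}(u,\mathcal M)^2$ for some $c_0>0$ and all admissible $u$ near $\mathcal M$, then this distance is $O(h_n^2)$.
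\end{Theorem}

\begin{proof}
The first step costs $O(h_n^{-1})=o(N_n)$ by Theorem \ref{Thm:main}. Since $\Pi$ has fixed rank, level $k$ costs $O(N_k)$. These costs sum to $O(N_n)$.

Let $e_k=\|Z_{h_k}-Z_{\hat\xi}\|_0$. From \eqref{contr}, \eqref{LS} and \eqref{MG} we get $e_k\le\frac18e_{k-1}+Ch_k^2$. As $h_{k-1}^2=4h_k^2$, this gives $e_n\le Ch_n^2$, and so $\|u_{h_n}-u_{\hat\xi}\|_0\le Ch_n^2$. Now \eqref{FEstate} follows from Lemma \ref{La:red}(ii), \eqref{mainest} and the Lipschitz continuity of $y(\cdot)$ and $p(\cdot)$.

The definition of $u_{h_n}$ implies $(\alpha u_{h_n}+p_{h_n},u_{h_n}-u_{\hat\xi})\le0$. Since $J'$ is Lipschitz,
\begin{align*}
J(u_{h_n})-J(u_{\hat\xi})&\le\big(\alpha u_{h_n}+p(u_{h_n}),u_{h_n}-u_{\hat\xi}\big)+C\|u_{h_n}-u_{\hat\xi}\|_0^2\\
&\le\big(p(u_{h_n})-p_{h_n},u_{h_n}-u_{\hat\xi}\big)+Ch_n^4\le Ch_n^4 .
\end{align*}
Together with \eqref{mainest}, this proves \eqref{FEvalue}.

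The controls $u_{h_n}$ thus form a minimizing sequence. Along any weakly convergent subsequence the states converge strongly, and the limit lies in $\mathcal M$. Since $\alpha>0$, the norms of the controls converge as well, so the convergence is strong. Hence ${\rm dist}(u_{h_n},\mathcal M)\to0$. The last assertion now follows from \eqref{FEvalue}.
\end{proof}

\section{Concluding remarks}

Under Assumption \ref{Ass}, the aim of \cite{GXY}, to solve a control problem at the cost of a linear boundary value problem, can be achieved for the global minimum of the semilinear problem on the square and the cube. Nothing has to be known about the minimizers. A growth condition is needed only to turn the error in the cost into a rate for the control.

The results are asymptotic statements in the real number model. The constants depend on $\alpha$, $\eta$ and the data, and the repeated use of quantifier elimination makes them very large. We do not propose Algorithm \ref{Alg:global} for practical use in its present form, and we report no computations.

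The shape of the domain enters through odd reflection and the explicit heat kernel and eigenfunctions. Condition \eqref{cond} enters when smallness is transferred from the adjoint state to the state in \eqref{veq}. We have not treated general polyhedra, and we do not know whether Theorem \ref{Thm:main} holds without \eqref{cond} or for $\alpha=0$.

\end{document}
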